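\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Backward steps globalize Newton's method\\ without trust regions or regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1cm}

\begin{abstract}
We show that Newton's method can be given polynomial global rates through its step-sizes alone, if these are allowed to be negative. Our line search places two points symmetrically on the Newton line and chooses between them with a biased coin. For convex functions with locally stable Hessians, such as logistic regression, it reaches accuracy $\varepsilon$ in $\tilde O(D^3\log(1/\varepsilon))$ steps in any dimension, where $D$ is the Euclidean diameter of the level set. The previous bound for the unmodified Newton direction on this class was exponential in $D$. For convex functions with Lipschitz Hessians we obtain the dimension-free rate $\tilde O(t^{-2/7})$. We also prove that (i) every deterministic line search can be forced to take $\exp(\Omega(\sqrt D))$ steps, and (ii) no sequence of real step-sizes improves on $\tilde\Omega(D^2)$ steps in the first setting, or on the rate $t^{-1/2}$ in the second.
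\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f\colon\R^n\to\R$ be convex and twice continuously differentiable, and consider the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n} f(x)\,.
\end{equation}
Newton's method with step-sizes $\alpha_t$ is the iteration
\begin{equation}\label{eq:newton}
 x_{t+1}=x_t+\alpha_t d_t\,,\qquad d_t=-[\nabla^2 f(x_t)]^{-1}\nabla f(x_t)\,.
\end{equation}
We ask what can be guaranteed by choosing the scalars $\alpha_t$ well, with no strong convexity and no change to the direction $d_t$.

The known evidence is discouraging. When the Hessian is nearly singular, $d_t$ can be almost orthogonal to the gradient, and the line through $x_t$ may contain no point that is noticeably better. Even exact line search can then fail to converge \cite{mascarenhas,jarre}. For this reason the standard remedies change the direction, by adding a regularizer to the quadratic model \cite{nesterovpolyak,mishchenko,doikov} or by minimizing the model over a trust region.

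Karimireddy, Stich and Jaggi \cite{ksj} made the contrast quantitative. Suppose that the Hessian changes by at most a constant factor over unit distances, and that the level set has diameter $D$. They proved that a trust-region method needs $O(D\log(1/\varepsilon))$ steps, while their bound for \eqref{eq:newton} is $e^{O(D)}\log(1/\varepsilon)$. They asked whether a line search could bring a similar improvement. They argued that it cannot, using an example in which one exact line-search step achieves almost nothing.

\paragraph{A new line search.}
A line on which $f$ cannot be decreased is still useful. If $f$ is nearly flat along it, we can move a unit distance forward or backward at almost no cost. When the sign is random, the expected squared distance from the starting point grows by one. In a set of diameter $D$ this can go on for only about $D^2$ steps. The walk must therefore reach points at which $f$ is curved along the Newton direction. Along that direction, curvature comes with slope, and so progress becomes possible. A single biased coin handles both situations, without having to tell them apart.

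\paragraph{Our contributions.}
Our main result is that \eqref{eq:newton}, with random step-sizes of both signs, converges linearly at a rate polynomial in $D$ for every convex function with a locally stable Hessian (Section~\ref{sec:convergence}). The rule evaluates $f$ only on the Newton line. In Section~\ref{sec:extensions} we show that it also has a dimension-free rate for every convex function with a Lipschitz Hessian. To our knowledge, no such rate was known for \eqref{eq:newton} with any step-sizes. We also show there that the directions may be inexact, and that the coin can be removed if the norm is known. In Section~\ref{sec:optimality} we prove that the negative answer of \cite{ksj} is correct for all deterministic line searches, and that even step-sizes chosen with full knowledge of $f$ remain polynomially slower than a trust region.

\paragraph{Related work.}
Global rates for \eqref{eq:newton} are known under self-concordance \cite{nn}, under strong convexity \cite{shea}, and under smoothness measured in the local Hessian norm \cite{aicn,hanzely,zozoulenko}. For the classes studied here, the constants in these conditions degrade as the Hessian approaches singularity. Local stability follows from quasi-self-concordance \cite{bach,sun}. The polynomial rates known under such conditions \cite{cohen,ksj,carmon,doikov} are faster than ours, but use a modified direction.

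Several of our ingredients have precedents. Non-monotone line searches for Newton's method go back to \cite{gll}. Reversing the Newton direction is classical for nonlinear equations, where the sign follows the Jacobian determinant \cite{smale}. Random relaxation has been used to find roots of complex polynomials \cite{sumi}. In first-order optimization, random step-sizes \cite{altschuler} and negative step-sizes \cite{shugart} have recently been shown to help, by other mechanisms. Our coin is Barker's acceptance rule \cite{barker}, cooled as in simulated annealing \cite{kalai}, although we use no mixing argument. Measuring the progress of a random walk by its squared norm is an idea from algorithmic discrepancy theory \cite{bansal,lovett}.

\section{Stability of the Hessian}\label{sec:stability}
Let $x^\star$ be a minimizer and write $\delta(x)=f(x)-f(x^\star)$. Our method is not monotone, so we work on a slightly enlarged level set. Fix $\Delta\ge\delta(x_0)>0$, and assume that
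\[
 \Q=\{x \mid \delta(x)\le 5\Delta\}
\]
has diameter at most $D$ in some norm $\norm{\cdot}$. If $\Delta=\delta(x_0)$, then by convexity we can take $D$ to be five times the diameter of the initial level set. Let $|\cdot|$ be a norm induced by an inner product such that
\[
 \norm{v}\le |v|\le\sqrt{\nu}\,\norm{v}\qquad\text{for all } v\,.
\]
If $\norm{\cdot}$ is itself induced by an inner product, then $\nu=1$. For any norm, John's theorem allows $\nu=n$.

We write $\norm{v}_x^2=v^\top\nabla^2f(x)v$. The Newton decrement and the Bregman divergence are
\[
 \lambda(x)^2=\nabla f(x)^\top[\nabla^2 f(x)]^{-1}\nabla f(x)\,,\qquad
 B(x,v)=f(x+v)-f(x)-\ip{\nabla f(x)}{v}\ge0\,.
\]
If $\nabla^2 f(x)$ is singular, we set $\lambda(x)=\infty$ and take any nonzero vector in its kernel as the Newton direction.

\subsection{Definition of local stability}
The following is the local stability condition of \cite{ksj}, where $\sigma$ is denoted by $d(r)$.

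\begin{assumption}[local stability]\label{asm:stable}
There are $\sigma\ge1$ and $r\in(0,D]$ such that $\norm{y-x}_y^2\le\sigma\norm{y-x}_x^2$ for all $x,y\in\Q$ with $\norm{y-x}\le r$.
\end{assumption}

We need two consequences, both implicit in the trust-region analysis of \cite{ksj}.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{asm:stable}, whenever $x,x+v\in\Q$ and $\norm{v}\le r$,
\begin{equation}\label{eq:bregman}
 \frac{1}{2\sigma}\norm{v}_x^2\le B(x,v)\le\frac\sigma2\norm{v}_x^2\,.
\end{equation}
Moreover, with $\omega=\sigma D/(2r)$,
\begin{equation}\label{eq:omega}
 \delta(x)\le\omega\,\lambda(x)^2\qquad\text{for all }x\in\Q\,.
\end{equation}
\end{lemma}
\begin{proof}
We have $B(x,v)=\int_0^1(1-s)\norm{v}_{x+sv}^2\,ds$. Applying the assumption to $x$ and $x+sv$ in both orders gives \eqref{eq:bregman}. For $v=\frac rD(x^\star-x)$, convexity and \eqref{eq:bregman} give
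\[
 -\frac rD\,\delta(x)\ge f(x+v)-f(x)\ge\ip{\nabla f(x)}{v}+\frac1{2\sigma}\norm{v}_x^2\ge-\frac\sigma2\lambda(x)^2\,.\qedhere
\]
\end{proof}

Inequality \eqref{eq:omega} is called Hessian dominance in \cite{zozoulenko}. It may hold with a much smaller constant, so we keep $\omega$ as a parameter.

\subsection{Applications}\label{sec:applications}
Let $f(x)=\sum_i\ell_i(a_i^\top x)+q(x)$, where $q$ is a convex quadratic, possibly zero, and $|\ell_i'''|\le\ell_i''$. Then $\ell_i''(u+s)\le e^{|s|}\ell_i''(u)$. If $\norm{a_i}_2\le1$ and $D\ge1$, Assumption~\ref{asm:stable} therefore holds in the Euclidean norm with $r=1$, $\sigma=e$ and $\nu=1$. Up to a rescaling of $x$, this covers
\begin{enumerate}[label=(\alph*),itemsep=-.3ex,topsep=.5ex]
 \item logistic regression with arbitrary positive sample weights,
 \item Poisson regression and the exponential loss used in boosting, and
 \item matrix scaling and the dual of entropic optimal transport, after removing the directions along which $f$ is constant.
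\end{enumerate}

\section{Convergence of two-sided Newton's method}\label{sec:convergence}
Algorithm~\ref{alg:main} performs the update \eqref{eq:newton} with $\alpha_t=\pm a_t$. The length $a_t$ is set by a second difference of $f$. The sign is drawn at a temperature $\tau_t$ and favors the lower of the two function values.

\begin{algorithm}[h]
\caption{Two-sided Newton method}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, temperatures $\tau_t>0$, and tolerances $\gamma_t>0$.
\For{$t=0,1,\dots$}
 \State \emph{Direction:} $d_t\gets-[\nabla^2f(x_t)]^{-1}\nabla f(x_t)$
 \State \emph{Length:} find $a_t>0$ such that the candidates $x^\pm=x_t\pm a_td_t$ satisfy\label{step:length}
 \[
  \tfrac12\gamma_t\tau_t\;\le\;\tfrac12\big(f(x^+)+f(x^-)\big)-f(x_t)\;\le\;\gamma_t\tau_t
 \]
 \State \emph{Sign:} set $x_{t+1}\gets x^\pm$ with probability proportional to $\exp(-f(x^\pm)/\tau_t)$\label{step:sign}
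\EndFor
\end{algorithmic}
\end{algorithm}

If $\nabla f(x_t)=0$, the method stays at $x_t$. Otherwise the second difference in Step~\ref{step:length} is a continuous nondecreasing function of $a_t$ that runs from $0$ to $\infty$, so $a_t$ can be found by doubling and bisection. No norm appears in the algorithm, and it is affine invariant. Throughout, we count Newton steps.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:stable} hold, let $\omega\ge\frac12$ satisfy \eqref{eq:omega}, and let $K\ge36\sigma\omega$. Run Algorithm~\ref{alg:main} with
\[
 \gamma_t=\gamma=\frac{r^2}{4\nu D^2}\,,\qquad \tau_t=\frac{2\Delta}{K}\Big(1+\frac{\gamma}{3K}\Big)^{-t}.
\]
Then for every $T$, with probability at least $1-(4T+2)e^{-K/2}$,
\[
 f(x_t)-f(x^\star)\le2\Delta\Big(1+\frac{r^2}{12K\nu D^2}\Big)^{-t}\qquad\text{for all }t\le T\,.
\]
\end{theorem}

By Lemma~\ref{lem:bounds}, any $K\ge18\sigma^2D/r$ is admissible. The failure probability is at most $p$ if also $K\ge2\log((4T+2)/p)$. Accuracy $\varepsilon$ is thus reached in
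\[
 \tilde O\Big(\nu\sigma^2\,\frac{D^3}{r^3}\,\log\frac\Delta\varepsilon\Big)
\]
steps, where $\tilde O$ hides this logarithm. For the examples of Section~\ref{sec:applications}, the factor $e^{O(D)}$ of \cite{ksj} becomes $\tilde O(D^3)$.

The proof uses a potential that rewards both a low function value and a large distance from the starting point:
\[
 Z_\tau(x)=e^{\delta(x)/\tau}\,W(x)\,,\qquad W(x)=2-\frac{|x-x_0|^2}{\nu D^2}\,.
\]
Note that $1\le W\le2$ on $\Q$. The effect of the coin on $Z_\tau$ can be computed exactly.

\begin{lemma}\label{lem:identity}
Let $x\in\Q$, and let $x'$ equal $x\pm v$ with probability proportional to $e^{-f(x\pm v)/\tau}$. Define $m$ and $s$ by $f(x\pm v)=f(x)+m\mp s$. Then
\begin{equation}\label{eq:identity}
 \E\,Z_\tau(x')=Z_\tau(x)\cdot e^{m/\tau}\cdot\Big(1-\frac{|v|^2}{\nu D^2W(x)}\Big)\cdot\frac1{\cosh(s/\tau)}\,.
\end{equation}
\end{lemma}
\begin{proof}
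The probabilities cancel the exponential factor of $Z_\tau$, which leaves
\[
 \E\,Z_\tau(x')=\frac{W(x+v)+W(x-v)}{e^{-\delta(x+v)/\tau}+e^{-\delta(x-v)/\tau}}\,.
\]
The numerator is $2W(x)-2|v|^2/(\nu D^2)$ by the parallelogram law. The denominator is $2e^{-(\delta(x)+m)/\tau}\cosh(s/\tau)$.
\end{proof}

The factor $e^{m/\tau}$ is the price of the random step. We next show that one of the last two factors in \eqref{eq:identity} pays for it: either the step is long, or $f$ has a large slope along it. We allow an additive error in the upper bound of \eqref{eq:bregman}, for use in Section~\ref{sec:extensions}.

\begin{lemma}\label{lem:step}
Let $\tau>0$, $r\in(0,D]$ and $\gamma=r^2/(4\nu D^2)$. Suppose that
\begin{equation}\label{eq:upper}
 B(x,v)\le\frac\sigma2\norm{v}_x^2+\frac{\gamma\tau}4\qquad\text{whenever }x,x+v\in\Q\text{ and }\norm v\le r\,.
\end{equation}
Let $x'$ be the result of one step of Algorithm~\ref{alg:main} from $x\in\Q$ with parameters $\tau,\gamma$, and suppose that both candidates lie in $\Q$. Then $\E\,Z_\tau(x')\le e^{\gamma}Z_\tau(x)$. If moreover $\nabla f(x)\ne0$ and $\lambda(x)^2\ge18\sigma\tau$, then $\E\,Z_\tau(x')\le e^{-\gamma}Z_\tau(x)$.
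\end{lemma}
\begin{proof}
Let $x\pm v$ be the candidates. Step~\ref{step:length} ensures $m\le\gamma\tau$, so the first claim follows from \eqref{eq:identity}. For the second, it suffices to bound one of the last two factors of \eqref{eq:identity} by $e^{-2\gamma}$.

If $\norm v>r$, the first of them is at most $1-r^2/(2\nu D^2)=1-2\gamma\le e^{-2\gamma}$.

Suppose that $\norm v\le r$. Since $m=\frac12(B(x,v)+B(x,-v))\ge\gamma\tau/2$, inequality \eqref{eq:upper} gives $\norm v_x^2\ge\gamma\tau/(2\sigma)$. In particular $v$ is not in the kernel of the Hessian, so the Hessian is invertible. As $v$ is a positive multiple of the Newton direction,
\begin{equation}\label{eq:slope}
 -\ip{\nabla f(x)}v=\lambda(x)\norm v_x\ge\sqrt{18\sigma\tau\cdot\frac{\gamma\tau}{2\sigma}}=3\tau\sqrt\gamma\,.
\end{equation}
Using $B\ge0$ and $\gamma\le\frac14$, we obtain
\[
 s=-\ip{\nabla f(x)}v+\tfrac12\big(B(x,-v)-B(x,v)\big)\ge3\tau\sqrt\gamma-m\ge\tfrac52\tau\sqrt\gamma\,.
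\]
Hence $\cosh(s/\tau)\ge1+3\gamma\ge e^{2\gamma}$, again because $\gamma\le\frac14$.
\end{proof}

The last ingredient says that the iterates follow the temperature if it is lowered slowly enough.

\begin{lemma}\label{lem:cooling}
Let $r_t\in(0,D]$, $\gamma_t=r_t^2/(4\nu D^2)$ and $G_t\in(0,2\Delta]$, with $G_0=2\Delta$. Suppose that $K_t=G_t/\tau_t$ is nondecreasing, that $K_0\ge3$, and that for every $t$:
\begin{enumerate}[label=(\roman*),itemsep=-.3ex,topsep=.5ex]
 \item inequality \eqref{eq:upper} holds for $r_t,\gamma_t,\tau_t$;
 \item $\lambda(x)^2\ge18\sigma\tau_t$ for all $x\in\Q$ with $\delta(x)\ge G_t/2$;
 \item $0\le1/\tau_{t+1}-1/\tau_t\le\gamma_t/(3G_t)$.
\end{enumerate}
Then with probability at least $1-(4T+2)e^{-K_0/2}$ we have $\delta(x_t)\le G_t$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $T^*$ be the first $t$ with $\delta(x_t)>G_t$, and put $Y_t=e^{-K_t/2}Z_{\tau_t}(x_t)$. Consider a step with $t<T^*$. Since $\delta\ge0$, each candidate satisfies
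\[
 \delta(x^\pm)\le\delta(x^+)+\delta(x^-)\le2G_t+2\gamma_t\tau_t\le\tfrac52G_t\le5\Delta\,.
\]
Both candidates therefore lie in $\Q$, and Lemma~\ref{lem:step} applies. By (iii) and the monotonicity of $K_t$, the same bound gives
\[
 Y_{t+1}\le e^{\gamma_t}\,e^{-K_t/2}Z_{\tau_t}(x_{t+1})\,.
\]
Write $\E_t$ for the expectation given the past. If $\delta(x_t)\ge G_t/2$, then (ii) and Lemma~\ref{lem:step} give $\E_tY_{t+1}\le Y_t$. Otherwise $Y_t\le2$, and $\E_tY_{t+1}\le2e^{2\gamma_t}\le4$. In both cases
\begin{equation}\label{eq:drift}
 \E_tY_{t+1}\le\max\{Y_t,4\}\le Y_t+4\,.
\end{equation}
Since $Y_0\le2$, it follows that $\E\,Y_{\min\{T,T^*\}}\le4T+2$. The stopped process stays in $\Q$, so $Y_{\min\{T,T^*\}}$ is positive. It is at least $e^{K_0/2}$ when $T^*\le T$. Markov's inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Lemma~\ref{lem:cooling} with $r_t=r$ and $G_t=K\tau_t$. Condition (i) follows from \eqref{eq:bregman}. If $\delta(x)\ge G_t/2$, then \eqref{eq:omega} gives $\lambda(x)^2\ge K\tau_t/(2\omega)\ge18\sigma\tau_t$, which is (ii). Condition (iii) holds with equality on the right.\qed

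\medskip
The coin can be kept as a safeguard for an ordinary line search. Any step that decreases $f$ by at least $\tau_t$ multiplies $Z_{\tau_t}$ by at most $2/e\le e^{-\gamma_t}$. Such a step may therefore replace Steps~\ref{step:length} and~\ref{step:sign} with no change to the guarantee.

\section{Lipschitz, deterministic and approximate extensions}\label{sec:extensions}

\subsection{Lipschitz Hessians}
We now drop stability and make only the assumption used for cubic regularization \cite{nesterovpolyak}. The Hessian may vanish in some directions, or be arbitrarily small. In this subsection the norm is Euclidean and $\nu=1$.

\begin{theorem}\label{thm:lipschitz}
Suppose that $\nabla^2f$ is $M$-Lipschitz on $\Q$. Let $\Lambda=MD^3+5\Delta$ and $K\ge31$, and run Algorithm~\ref{alg:main} with
\[
 \tau_t=\frac{\Lambda}{K\kappa_t^3}\,,\qquad\gamma_t=\frac{\tau_t^2}{36\Lambda^2}\,,\qquad\text{where}\quad
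 \kappa_t^7=\Big(\frac\Lambda{2\Delta}\Big)^{7/2}+\frac t{50K^3}\,.
\]
Then for every $T$, with probability at least $1-(4T+2)e^{-K/2}$,
\[
 f(x_t)-f(x^\star)\le\Lambda\Big(\frac{50K^3}{t}\Big)^{2/7}\qquad\text{for all }1\le t\le T\,.
\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:cooling} with $\sigma=1$, $r_t=D\tau_t/(3\Lambda)$ and $G_t=\Lambda/\kappa_t^2$. Then $G_0=2\Delta$, and $K_t=K\kappa_t\ge K$ is increasing. The Lipschitz condition gives
\[
 \big|B(x,v)-\tfrac12\norm v_x^2\big|\le\frac{\Lambda\norm v^3}{6D^3}\qquad\text{for }x,x+v\in\Q\,.
\]
For $\norm v\le r_t$ the right side is at most $\frac29\gamma_t\tau_t$, which proves (i).

For (ii), let $x\in\Q$ and take $v=\beta(x^\star-x)$ with $\beta=\sqrt{\delta(x)/\Lambda}\le1$. As in Lemma~\ref{lem:bounds},
\[
 -\beta\,\delta(x)\ge f(x+v)-f(x)\ge-\tfrac12\lambda(x)^2-\tfrac16\Lambda\beta^3\,,
\]
so $\lambda(x)^2\ge\frac53\delta(x)^{3/2}\Lambda^{-1/2}$. When $\delta(x)\ge G_t/2$, this is at least $\frac53\,2^{-3/2}K\tau_t\ge18\tau_t$.

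For (iii), the concavity of $u\mapsto u^{3/7}$ gives
\[
 \frac1{\tau_{t+1}}-\frac1{\tau_t}=\frac K\Lambda(\kappa_{t+1}^3-\kappa_t^3)\le\frac{3}{350K^2\Lambda\kappa_t^4}\le\frac1{108K^2\Lambda\kappa_t^4}=\frac{\gamma_t}{3G_t}\,.
\]
Finally, $G_t\le\Lambda(50K^3/t)^{2/7}$ by the definition of $\kappa_t$.
\end{proof}

\subsection{Removing the coin}
If the norm $|\cdot|$ is known, the algorithm can compare the potential at the two candidates.

\begin{theorem}\label{thm:deterministic}
Replace Step~\ref{step:sign} by the choice of a candidate that minimizes
\[
 f(x^\pm)+\tau_t\log\Big(2-\frac{|x^\pm-x_0|^2}{\nu D^2}\Big)\,.
\]
Then the error bounds of Theorems~\ref{thm:main} and~\ref{thm:lipschitz} hold deterministically for all $t\ge1$.
\end{theorem}
\begin{proof}
This choice minimizes $Z_{\tau_t}$, and a minimum is at most an expectation. So \eqref{eq:drift} becomes $Y_{t+1}\le\max\{Y_t,4\}$ for $t<T^*$, and $Y_t\le4$ for all $t\le T^*$. A finite $T^*$ would give $Y_{T^*}\ge e^{3/2}>4$.
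\end{proof}

The added term is concave and pushes the iterates away from $x_0$. Its sign is the opposite of that of a proximal term, and it has no influence on the direction.

\subsection{Inexact Newton steps}
Following \cite{ksj}, we may approximate both the Hessian and the solution of the subproblem.

\begin{theorem}\label{thm:approx}
Let $\eta\ge1$ and $\Theta\in(0,1]$. Suppose that, whenever the Hessian is invertible, the direction $d_t$ satisfies $q_t(d_t)\le\Theta\min_d q_t(d)$, where
\[
 q_t(d)=\ip{\nabla f(x_t)}d+\tfrac12d^\top H_td\,,\qquad \eta^{-1}\nabla^2f(x_t)\preceq H_t\preceq\eta\,\nabla^2f(x_t)\,.
\]
Then Theorems~\ref{thm:main}--\ref{thm:deterministic} hold with the lower bounds on $K$ multiplied by $\eta^2/\Theta$.
\end{theorem}
\begin{proof}
Write $g=\nabla f(x_t)$. By the inequality of arithmetic and geometric means,
\[
 -\ip g{d_t}\ge\tfrac12d_t^\top H_td_t+\tfrac\Theta2g^\top H_t^{-1}g\ge\frac{\sqrt\Theta}\eta\,\lambda(x_t)\norm{d_t}_{x_t}\,.
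\]
For invertible Hessians, the form of the direction was used only in \eqref{eq:slope}. The lower bound there remains valid if $\lambda(x)^2\ge18\sigma\tau\eta^2/\Theta$. The larger value of $K$ gives condition (ii) of Lemma~\ref{lem:cooling} with this threshold.
\end{proof}

\section{Optimality of results}\label{sec:optimality}

\paragraph{Deterministic vs.\ randomized line search.}
Algorithm~\ref{alg:main} uses a coin, and Theorem~\ref{thm:deterministic} uses the norm. We show that a rule with neither cannot have a polynomial dimension-free rate.

By a \emph{deterministic line search with cap $C$} we mean any rule that computes $\alpha_t\in\R$ from the univariate functions
\[
 \varphi_s(\alpha)=\min\{f(x_s+\alpha d_s),\,C\}\,,\qquad s=0,\dots,t\,,
\]
and returns a point with $\varphi_t(\alpha_t)<C$. The rule knows these functions completely, including the decrement $\lambda(x_s)^2=-\varphi_s'(0)$. It may also depend on the problem parameters, take negative steps, and increase $f$. The cap means only that very large values are reported as too large, and below it is $2n$ times the initial error. Exact line search, Armijo backtracking, bisection for the Wolfe conditions, and their non-monotone versions are all of this form. So is Algorithm~\ref{alg:main}, apart from its coin, as long as the bound of Theorem~\ref{thm:main} holds.

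\begin{theorem}\label{thm:lower-det}
Let $n$ be a sufficiently large power of two. For every deterministic line search with cap $n$, there are a convex $f\in C^2(\R^{n+1})$ with positive definite Hessian and a point $x_0$ such that:
\begin{enumerate}[label=(\roman*),itemsep=-.3ex,topsep=.5ex]
 \item $f(x^\star)=0$ and $f(x_0)=\Delta=\frac12$;
 \item Assumption~\ref{asm:stable} holds in the Euclidean norm with $r=1$, $\sigma=O(1)$ and $D=O(\log^2n)$;
 \item the iterates \eqref{eq:newton} satisfy $f(x_t)\ge\frac14$ for all $t\le n$.
\end{enumerate}
\end{theorem}

On these functions the deterministic rule needs $\exp(\Omega(\sqrt D))$ steps to halve the error, while Algorithm~\ref{alg:main} needs $O(D^3)$. The construction gives the rule a fresh coordinate whenever it needs a new direction, and then chooses a norm in which the whole path stays in a small ball. The proof is in Appendix~\ref{app:lower}.

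\paragraph{Line search vs.\ trust region.}
Our rates are slower than the $O(D\log(1/\varepsilon))$ steps of a trust region \cite{ksj} and the $O(t^{-2})$ rate of cubic regularization \cite{nesterovpolyak}. A polynomial loss is unavoidable, however the step-sizes are chosen. We use a chain of the kind familiar from oracle lower bounds \cite{arjevani}, measured in a different norm.

\begin{theorem}\label{thm:lower-all}
For all large $n$ there are two convex functions on $\R^{n+1}$, with positive definite Hessians and $\Delta=\delta(x_0)$, on which every sequence of real step-sizes in \eqref{eq:newton} gives $\delta(x_t)\ge\Delta/2$ for all $t\le n$.
\begin{enumerate}[label=(\alph*),itemsep=-.3ex,topsep=.5ex]
 \item The first satisfies Assumption~\ref{asm:stable} with $r=1$ and $\sigma=e$, both in the Euclidean norm with $D=O(\sqrt n\log n)$, and in the maximum norm with $D=O(\log n)$.
 \item The second has a $1$-Lipschitz Hessian and $\Lambda=O(\sqrt n\,\Delta)$.
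\end{enumerate}
\end{theorem}
\begin{proof}
For $p=(p_0,\dots,p_n)$ let $z_k(p)=n^2(p_{k-1}-p_k)$ for $k=1,\dots,n$. Start at $x_0=0$ and take
\[
 f(p)=\frac12(p_0-1)^2+\frac1{2n}\sum_{k=1}^np_k^2+\sum_{k=1}^n\phi(z_k(p))\,.
\]
In case (a) let $\phi(z)=\epsilon(\cosh z-1-z^2/2)$ with $\epsilon=1/(4n^5)$. In case (b) let $\phi(z)=|z|^3/6$. Both are convex and nonnegative, with $\phi(0)=\phi'(0)=\phi''(0)=0$. Since \eqref{eq:newton} is affine invariant, we may measure norms in the coordinates $(p_0,z_1,\dots,z_n)$.

Suppose that $p_k=0$ for all $k\ge t$. Then $z_k=0$ for $k>t$. The gradient is therefore supported on the indices $\{0,\dots,t\}$, and the Hessian does not couple these indices to the others. So the Newton direction is supported there as well. By induction, $p_n=0$ at $x_t$ for all $t\le n$.

If $p_n=0$ and $f(p)\le\frac12$, then $|z_k|=O(\log n)$ for all $k$, and $p_0=n^{-2}\sum_kz_k\le\frac18$ for large $n$. Hence $f(x_t)\ge\frac38$ for all $t\le n$. On the other hand, $f(x_0)=\frac12$ and $0\le f(x^\star)\le f(\frac12,\dots,\frac12)=\frac14$. This gives $\delta(x_t)\ge\Delta/2$. It also gives $\frac14\le\Delta\le\frac12$ and $\Q\subseteq\{f\le3\}$, so $|p_0|\le4$ on $\Q$.

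In case (a), $|z_k|=O(\log n)$ on $\Q$, which gives both diameters. The Hessian is
\[
 \norm h_p^2=\Big[h_0^2+\frac1n\sum_{k=1}^nh_k^2-\epsilon\sum_{k=1}^nz_k(h)^2\Big]+\epsilon\sum_{k=1}^n\cosh(z_k(p))\,z_k(h)^2\,.
\]
The bracket is independent of $p$. It is nonnegative because $\sum_kz_k(h)^2\le4n^4\sum_{k=0}^nh_k^2$. The last sum changes by a factor of at most $e$ when each $z_k(p)$ changes by at most one.

In case (b), the Hessian is $1$-Lipschitz because $\phi''(z)=|z|$. On $\Q$ we have $\sum_k|z_k|^3\le18$, so H\"older's inequality gives $D=O(n^{1/6})$.
\end{proof}

Part (a) shows that $\Omega(D^2/\log^2D)$ steps can be necessary in the Euclidean norm. In the maximum norm, it shows that the factor $\nu$ in Theorem~\ref{thm:main} is needed, up to logarithms. Lemma~\ref{lem:bounds} in that norm also gives $\omega=O(\log n)$, so Theorem~\ref{thm:main} is tight on this example up to logarithms. Part (b) shows that no step-sizes have a dimension-free rate better than $\Lambda/\sqrt t$.

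\section{Conclusion}\label{sec:conclusion}
The unmodified Newton direction is enough for polynomial, dimension-free global rates on convex functions with locally stable or Lipschitz Hessians. When the Newton line offers no progress, a step of random sign moves the iterate toward a point with a better line. No deterministic line search has the same guarantee, and no choice of step-sizes fully matches a trust region.

Several questions remain. The best exponent of $D$ lies between $2$ and $3$, and the best exponent for Lipschitz Hessians lies between $2/7$ and $1/2$. We do not know whether random but nonnegative step-sizes could also give polynomial rates. Finally, Theorem~\ref{thm:lower-det} uses a dimension that is superpolynomial in $D$, and so leaves open what deterministic rules can achieve in low dimension.

\appendix
\part*{Appendix}
\section{Proof of the deterministic lower bound (Theorem~\ref{thm:lower-det})}\label{app:lower}
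We first run the line search on lines of our own choosing, for a fixed separable function. We then perturb the function, invisibly to the rule, so that these become the exact Newton lines. Finally we choose the norm and shrink the level set. All constants in $O(\cdot)$ are absolute.

\subsection{Bending the Newton direction}
In the next lemma, angles are angles between lines, measured in the inner product given by $H$.

\begin{lemma}\label{lem:bend}
Let $H\succ0$, $g\ne0$, $N=-H^{-1}g$ and $0<c\le\frac1{100}$. Suppose that $u$ makes an angle $\theta\le\sqrt c$ with $N$. Then there is a symmetric matrix $E$ such that
\[
 -5\sqrt c\,H\preceq E\preceq5\sqrt c\,H\,,\qquad u^\top Eu=0\,,\qquad (H+E)^{-1}g\text{ is parallel to }u\,.
\]
If $\theta\le c$, and $u'$ makes an angle larger than $\sqrt c$ with $N$, we can also arrange that $u'^\top Eu'=0$.
\end{lemma}
\begin{proof}
Change coordinates so that $H=I$. Normalize $N,u,u'$ to unit length, with $\ip uN=\cos\theta$. The vector $w=N/\cos\theta-u$ is orthogonal to $u$ and has length $\tan\theta$. The matrix $E_1=wu^\top+uw^\top$ has norm $\tan\theta\le2\sqrt c$, and satisfies $u^\top E_1u=0$ and $(I+E_1)u=N/\cos\theta$. This proves the first claim.

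For the second, let $b=u'-\ip{u'}uu$. The angle between $u$ and $u'$ is at least $\sqrt c-c$, so $\norm b_2\ge0.8\sqrt c$. Also $|u'^\top E_1u'|\le2\norm w_2\norm b_2$. Put
\[
 E=E_1-\frac{u'^\top E_1u'}{\norm b_2^4}\,bb^\top.
\]
Then $Eu=E_1u$ and $u'^\top Eu'=0$. The correction has norm at most $2\tan(c)/(0.8\sqrt c)\le3\sqrt c$.
\end{proof}

\subsection{Choosing the lines}
Let $n=2^L$, $\epsilon=n^{-10}$ and $c=1/n$. For $x=(y,z)\in\R\times\R^n$ define
\[
 F(x)=\tfrac12y^2+\epsilon\sum_{k=1}^n(\cosh z_k-1)\,,\qquad x_0=(1,0)\,.
\]
The Hessian $H(x)$ of $F$ is diagonal. Its Newton direction is $N(x)=(-y,-\tanh z_1,\dots,-\tanh z_n)$, and its decrement satisfies $\lambda_F(x)\ge|y|$. Let $e_k$ be the unit vector of the coordinate $z_k$.

To \emph{open line $k$} at a point $p_k$ with $z_k=\dots=z_n=0$ means to take the line through $p_k$ with direction
\[
 u_k=N(p_k)+c\,\epsilon^{-1/2}\lambda_F(p_k)\,e_k\,.
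\]
The two summands are $H(p_k)$-orthogonal, so $u_k$ makes the angle $\arctan c\le c$ with $N(p_k)$. The coordinates $z_j$ with $j>k$ vanish on this line.

Open line $1$ at $x_0$. Suppose that the rule has moved to $x_t$ on line $k$, where $t<n$. If $u_k$ makes an angle of at most $\sqrt c$ with $N(x_t)$ in the inner product $H(x_t)$, keep line $k$. Otherwise open line $k+1$ at $p_{k+1}=x_t$.

At each iterate $x=x_t$ with $t<n$, Lemma~\ref{lem:bend} provides a matrix $E_x$ such that
\[
 d_t=-(H(x)+E_x)^{-1}\nabla F(x)
\]
is parallel to the current line. The quadratic form $E_x$ vanishes on the direction of that line, and also on the direction of the previous line if a new one was just opened. When a point is visited again, we reuse its matrix. We give the rule the function $\min\{F(x_t+\alpha d_t),n\}$, and it returns $x_{t+1}$. This defines $x_0,\dots,x_n$ and at most $n$ lines.

Line $k$ meets the hyperplane $z_k=0$ only at $p_k$, and all earlier lines lie in this hyperplane. Also $p_{k+1}\ne p_k$, because the angle at $p_k$ is at most $c$. It follows that $p_{k+1}$ lies on lines $k$ and $k+1$ only, and that every other iterate lies on exactly one line. Thus $E_x$ vanishes on the direction of every one of our lines through $x$.

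Call a point of a line \emph{visible} if $F\le n$ there. All iterates are visible. At a visible point, $|z_j|\le A:=12\log n$ for all $j$. Suppose that the $y$-coordinate of $p_k$ lies in $[\frac12,2]$. If $p_k+\alpha u_k$ is visible, then its coordinate $z_k=\alpha n^4\lambda_F(p_k)$ forces $|\alpha|\le2A/n^4\le n^{-3}$. All its other coordinates are therefore within $2n^{-3}$ of those of $p_k$.

Let $\zeta_j$ be the $z_j$-coordinate of $p_{j+1}$, and let $\zeta_j=0$ if line $j+1$ is never opened. By induction on $k$, every visible point of line $k$ satisfies
\begin{equation}\label{eq:visible}
 |y-1|\le2n^{-2}\,,\qquad\Big\lVert z-\sum_{j<k}\zeta_je_j\Big\rVert_2\le A+1\,.
\end{equation}
In particular $F(x_t)\ge\frac14$ for all $t\le n$.

\subsection{Choosing the norm}
We use the classical decomposition of partial sums into dyadic blocks. For each dyadic interval $I\subseteq\{1,\dots,n\}$ let $w_I=A^{-1}\sum_{j\in I}\zeta_je_j$, whose entries lie in $[-1,1]$. Define
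\[
 \norm z^2=(L+2)\min\Big\{\sum_Ia_I^2+\norm b_2^2\ \Big|\ z=\sum_Ia_Iw_I+b\Big\}\,,\qquad\norm{(y,z)}^2=y^2+\norm z^2\,.
\]
As a quotient of a Euclidean norm, this norm is induced by an inner product, which we denote by $\ip\cdot\cdot$ from now on. Each index lies in $L+1$ dyadic intervals. The Cauchy--Schwarz inequality and the choice $b=z$ therefore give
\begin{equation}\label{eq:norms}
 \norm z_\infty\le\norm z\le\sqrt{L+2}\,\norm z_2\,.
\end{equation}
Each set $\{1,\dots,k-1\}$ is a disjoint union of at most $L$ dyadic intervals, so $\norm{\sum_{j<k}\zeta_je_j}\le A(L+2)$. By \eqref{eq:visible}, every visible point satisfies
\[
 \norm z\le R:=3A(L+2)=O(\log^2n)\,.
\]

\subsection{Constructing the function}
Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For each distinct point $x$ among $x_0,\dots,x_{n-1}$, define the bump
\[
 b_x(x+h)=\tfrac12h^\top E_xh\cdot\chi\big(h^\top H(x)h/\rho^2\big)\,.
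\]
It has gradient $0$ and Hessian $E_x$ at $x$, and it vanishes on our lines through $x$. By the product rule, its Hessian lies everywhere between $\pm O(\sqrt c)H(x)$, uniformly in $\rho$.

Choose $\rho$ so small that the supports are disjoint, avoid the origin, and avoid the lines that do not pass through their centers. We also require that $|b_x|\le\frac12$ and $H\succeq\frac12H(x)$ on the support of $b_x$. For large $n$, the function $\tilde F=F+\sum_xb_x$ then agrees with $F$ on all our lines and satisfies
\begin{equation}\label{eq:sandwich}
 \tfrac12H\preceq\nabla^2\tilde F\preceq2H\qquad\text{everywhere.}
\end{equation}

Let $\psi(q)=e^q-1-q-q^2/2$ for $q\ge0$, and $\psi(q)=0$ for $q<0$. This function is convex, nondecreasing and twice continuously differentiable. Put
\[
 f(x)=\tilde F(x)+\epsilon^2\psi(q(z))\,,\qquad q(z)=\frac{\norm z^2-R^2}R\,.
\]
Then $f$ is convex with positive definite Hessian. It is minimized at the origin with value $0$, and $f(x_0)=\frac12$. This is (i).

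The last term of $f$ is nonnegative, and it vanishes together with its first two derivatives at all visible points. So $d_t$ is the exact Newton direction of $f$ at $x_t$, and $\min\{f,n\}=\min\{F,n\}$ on every line. The rule therefore produces the same iterates on $f$ as in our simulation. This proves (iii).

It remains to prove (ii). Since $\epsilon^2\psi(3R)>3$, the set $\Q=\{f\le\frac52\}$ is contained in $\{|y|\le3,\ \norm z\le2R\}$. Hence $D=O(\log^2n)$. For $h=(h_y,h_z)$, the Hessian of the last term of $f$ is the form
\[
 \epsilon^2\Big(\psi''(q)\frac{4\ip z{h_z}^2}{R^2}+\psi'(q)\frac{2\norm{h_z}^2}R\Big)\,.
\]
Both $1+\psi'(q)$ and $1+\psi''(q)$ are within a factor of two of $e^{\max\{q,0\}}$. Moreover, $h^\top H(x)h\ge\epsilon^2\norm{h_z}^2$ by \eqref{eq:norms}. Together with \eqref{eq:sandwich}, this shows that on $\Q$ the form $h^\top\nabla^2f(x)h$ is within a constant factor of
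\begin{equation}\label{eq:model}
 h^\top H(x)h+\epsilon^2e^{\max\{q(z),0\}}\Big(\frac{\ip z{h_z}^2}{R^2}+\frac{\norm{h_z}^2}R\Big)\,.
\end{equation}
Now move from $x\in\Q$ to $x'=(y',z')\in\Q$ with $\norm{x'-x}\le1$. By \eqref{eq:norms}, the matrix $H$ changes by a factor of at most $e$. The value of $q$ changes by at most $4$, and $\ip{z'}{h_z}^2\le2\ip z{h_z}^2+2\norm{h_z}^2$. So \eqref{eq:model} changes by a bounded factor, and Assumption~\ref{asm:stable} holds with $r=1$ and $\sigma=O(1)$.

Finally, a linear change of variables turns $\norm\cdot$ into the standard Euclidean norm. It leaves the functions $\varphi_t$, and hence the step-sizes, unchanged.\qed

\end{document}
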